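\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\F}{\mathbb{F}}

\title{Algebraic Conjugates and Locked Plans in Ergodic Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\sigma$ be the shift on $X=\{1,\dots,d\}^{\mathbb N}$, with the usual metric of parameter $\theta\in(0,1)$. We minimize a Lipschitz cost over the plans on $X\times X$ whose two marginals are $\sigma$-invariant. Lopes and Mengue proved that the optimal plan is generically unique. We call an invariant probability $\mu$ \emph{lockable} if some plan with both marginals equal to $\mu$ is optimal on a nonempty open set of costs. In Ergodic Optimization only periodic probabilities have the analogous property. In Ergodic Transport it turns out to depend on arithmetic.

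For $\theta\le 1/d$ we determine all lockable Bernoulli probabilities of full support. For two symbols and $\theta=1/2$, the weights $(p,1-p)$ are lockable if and only if $p/(1-p)$ is an algebraic unit and every other conjugate $p'$ of $p$ satisfies $|p'|+|1-p'|>2$. Thus $p=1/\sqrt2$ is lockable and $p=1/3$ is not.

For every rational $\theta$ we show that the measure of maximal entropy of a mixing subshift of finite type with entropy $\log\lambda>0$ is lockable if and only if either $\theta\lambda>1$, or all other conjugates of $\lambda$ have modulus less than $\theta\lambda$.

In particular, generic uniqueness cannot be improved to generic periodicity, and on an open set of costs the approximation by periodic orbits is no faster than polynomial.
\end{abstract}

\section{Introduction}

Fix $d\ge2$ and $\theta\in(0,1)$, and let $\sigma$ be the shift on $X=\{1,\dots,d\}^{\mathbb N}$. We put $\dist(x,x')=\theta^n$, where $n$ is the length of the longest common prefix of $x$ and $x'$, and we use the maximum metric on $X\times X$. For a closed subset $Z$ of either space, $\Lip(Z)$ is the Banach space of Lipschitz functions on $Z$. Its norm $\|\cdot\|$ is the supremum norm plus the Lipschitz constant. Changing $\theta$ amounts to changing a H\"older exponent.

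In Classical Transport Theory the two marginals of a plan are given in advance \cite{Vi}. Lopes and Mengue \cite{LM} introduced a problem in which they are only required to be invariant. Let $\Pi$ be the set of probabilities on $X\times X$ with two $\sigma$-invariant marginals. A plan $\pi\in\Pi$ is \emph{optimal} for a cost $c$ if it minimizes $\int c\,d\pi$ over $\Pi$. They proved a duality theorem for this problem. They also showed that a generic Lipschitz cost has a unique optimal plan, and that the optimal value is approached by zeta-measures, which are built from periodic orbits.

It is natural to ask which plans survive a perturbation of the cost.

\begin{definition}
A plan $\pi\in\Pi$ is \textbf{locked} if it is optimal for every cost in some nonempty open subset of $\Lip(X\times X)$. An invariant probability $\mu$ is \textbf{lockable} if there is a locked plan whose two marginals are equal to $\mu$.
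\end{definition}

We will see in section \ref{crit} that a locked plan is in fact the unique optimal plan on an open set of costs. The word comes from Ergodic Optimization \cite{Bo} \cite{BZ}, where the corresponding question is settled: a probability is optimal on an open set of Lipschitz potentials on $X$ exactly when it is carried by a periodic orbit, and such potentials are dense \cite{YH} \cite{Co}.

We answer the question for the two most classical families of invariant probabilities. The first result is proved in sections \ref{nec} and \ref{con}.

\begin{theorem}[\textbf{Bernoulli probabilities}]\label{bernoulli}
Let $\mu$ be the Bernoulli probability with positive weights $p_1,\dots,p_d$. Consider the conditions:
\begin{itemize}
\item[(A)] the numbers $p_1,\dots,p_d$ are algebraic;
\item[(B)] $\theta\sum_a|\tau(p_a)|>1$ for every field embedding $\tau:\mathbb Q(p_1,\dots,p_d)\to\mathbb C$ other than the inclusion;
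\item[(C)] for each $a$, the numbers $p_b$ with $b\neq a$ generate the unit ideal of the ring $\mathbb Z[p_1,\dots,p_d]$.
\end{itemize}

I) For any $\theta$, if (A), (B) and (C) hold, then $\mu$ is lockable.

II) If $\theta\le1/d$ and $\mu$ is lockable, then (A), (B) and (C) hold.
\end{theorem}

\begin{example}
Take $d=2$ and $\theta=1/2$, as in the examples of \cite{LM}, and weights $(p,1-p)$. Condition (C) says that $1/p$ and $1/(1-p)$ are algebraic integers, that is, that $p/(1-p)$ is an algebraic unit. Condition (B) says that the other conjugates of $p$ lie outside the ellipse $|z|+|1-z|\le2$. So
\[ p=\tfrac12,\qquad p=\tfrac1{\sqrt2},\qquad p=\tfrac{\sqrt5-1}2 \]
are lockable. No transcendental $p$ and no rational $p\ne1/2$ is lockable. The value $p=(1+\sqrt{13})/6$ satisfies (A) and (C), but it is excluded by (B).

For general $d$ and rational weights $p_a=n_a/n$ with $\gcd(n_1,\dots,n_d)=1$, the three conditions say that any $d-1$ of the $n_a$ have greatest common divisor $1$.
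\end{example}

The second result is proved in sections \ref{nec}, \ref{con} and \ref{big}.

\begin{theorem}[\textbf{Parry probabilities}]\label{parry}
Let $\Sigma\subset X$ be a topologically mixing subshift of finite type with entropy $\log\lambda>0$, and let $\mu$ be its measure of maximal entropy. Let $\kappa$ be the largest modulus of an algebraic conjugate of $\lambda$ other than $\lambda$, with $\kappa=0$ if $\lambda$ is an integer.

I) If $\theta\lambda\le\min\{1,\kappa\}$, then $\mu$ is not lockable.

II) If $\theta\lambda>\min\{1,\kappa\}$, and no conjugate of $\lambda$ has modulus exactly $\theta\lambda$, then $\mu$ is lockable.

III) If $\theta$ is rational, then $\mu$ is lockable if and only if $\theta\lambda>\min\{1,\kappa\}$.
\end{theorem}

The inequality $\theta\lambda\le1$ means that $\Sigma$ has Hausdorff dimension at most one. In that range a lockable $\mu$ forces $\lambda$ to be an integer or a Pisot number. Above dimension one, for rational $\theta$, no arithmetic condition remains.

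\begin{example}
For $d=2$ and $\theta=1/2$ the criterion is $\kappa<\lambda/2$. If we forbid the word $22$, then $\lambda\approx1.618$ and $\kappa\approx0.618$, so $\mu$ is lockable. If we forbid $22$ and $212$, then $\lambda^3=\lambda^2+1$. Here $\lambda\approx1.466$ and $\kappa\approx0.826$, so $\mu$ is not lockable.
\end{example}

These theorems show that the generic uniqueness of \cite{LM} cannot be improved to generic periodicity of the marginals, nor to generic zero entropy. They also limit the speed of the approximation scheme of that paper. In Ergodic Optimization the error made by using periodic orbits of period at most $n$ decays faster than every power of $n$ \cite{BQ}. In section \ref{zeta} we obtain the following.

\begin{corollary}\label{rate}
Let $\mu$ be a lockable probability as in Theorem \ref{bernoulli} or Theorem \ref{parry}, and put $b=1/\max_a p_a$ or $b=\lambda$, respectively. There are a plan $\pi$ with both marginals $\mu$, a nonempty open set $U\subset\Lip(X\times X)$ on which $\pi$ is the unique optimal plan, and $\varepsilon>0$, such that
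\[ \int c\,d\pi'-\int c\,d\pi\ \ge\ \varepsilon\, n^{-\log(1/\theta)/\log b} \]
for every $c\in U$ and every $\pi'\in\Pi$ whose $x$-marginal is carried by at most $n$ points.
\end{corollary}

Work after \cite{LM} has treated Ergodic Transport at positive temperature \cite{LMMS}, and duality and generic uniqueness in Ergodic Optimization with linear constraints \cite{GM}. Typical periodic optimization has been extended to large classes of subshifts, and shown to fail for some specially constructed ones \cite{HJXZ}. We know of no earlier result that determines which Bernoulli or Parry probabilities are lockable.

The arithmetic has a precedent in a different problem. An equality between the Bernoulli measures of two clopen sets persists under algebraic conjugation and under reduction modulo an ideal. This is a basic tool in the study of homeomorphic and of good measures on the Cantor set \cite{Ak} \cite{DMY} \cite{ADMY}, where conditions like (C) appear. Finitely additive measures attached to non-leading eigenvalues are used as invariant distributions in \cite{Bu}. We bring these two ideas together through the duality of \cite{LM}.

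\begin{remark}
Our necessary conditions (A) and (B) extend to all mixing Markov probabilities whose support has dimension at most one (Proposition \ref{markov}). We do not decide whether (A), (B) and (C) are necessary when $\theta>1/d$. In Theorem \ref{parry} we leave open the finitely many irrational $\theta>1/\lambda$ for which a conjugate of $\lambda$ has modulus $\theta\lambda$. We do not classify locked plans with two different marginals.
\end{remark}

\section{A linear criterion for locking}\label{crit}

We write $\delta\varphi=\varphi\circ\sigma-\varphi$. We will often use that a Lipschitz function on a closed subset extends to a Lipschitz function on the whole space.

The duality theorem \cite[Theorem 4]{LM} says that, for a continuous cost $c$, the number $\min_{\Pi}\int c\,d\pi$ is the supremum of the $\alpha$ such that $\alpha+\delta\varphi(x)+\delta\psi(y)\le c(x,y)$ for some continuous $\varphi,\psi$. The next lemma is \cite[Proposition 13]{LM}. It is stated there for two symbols, so we recall the argument.

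\begin{lemma}\label{dual}
If $c$ is Lipschitz and $\alpha=\min_\Pi\int c\,d\pi$, there are Lipschitz $\varphi,\psi$ with $\alpha+\delta\varphi(x)+\delta\psi(y)\le c(x,y)$.
\end{lemma}

\begin{proof}
Take $\alpha_n\to\alpha$ and continuous $\varphi_n,\psi_n$ given by duality. The function $a(x)=\min_y\{c(x,y)-\delta\psi_n(y)\}-\alpha_n$ has Lipschitz constant at most $\|c\|$, and $a\ge\delta\varphi_n$. Hence
\[ \bar\varphi_n(x)=\inf\Big\{\sum_{0\le i<l}a(\sigma^iz):\ l\ge0,\ \sigma^lz=x\Big\} \]
is finite, has Lipschitz constant at most $\|c\|\theta/(1-\theta)$, and satisfies $\delta\bar\varphi_n\le a$. Replace $\varphi_n$ by $\bar\varphi_n$, and then treat $\psi_n$ in the same way. After subtracting constants we can apply the Arzel\`a--Ascoli theorem.
\end{proof}

For a closed set $K\subset X\times X$ define $T_K:\mathbb R\times\Lip(X)\times\Lip(X)\to\Lip(K)$ by
\[ T_K(\alpha,\varphi,\psi)(x,y)=\alpha+\delta\varphi(x)+\delta\psi(y). \]

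\begin{proposition}\label{criterion}
Let $\pi\in\Pi$.

I) If $\pi$ is locked, then $T_K$ is onto for $K=\supp\pi$.

II) Suppose $K$ is closed, $\pi(K)=1$ and $T_K$ is onto. There are a neighborhood $U$ of the cost $c_K=\dist(\cdot,K)$ and a constant $C$ such that
\begin{equation}\label{sharp}
\Big|\int g\,d\pi'-\int g\,d\pi\Big|\le C\|g\|\Big(\int c\,d\pi'-\int c\,d\pi\Big)
\end{equation}
for all $c\in U$, $\pi'\in\Pi$ and $g\in\Lip(X\times X)$. In particular, $\pi$ is the unique optimal plan for every $c\in U$.
\end{proposition}

\begin{proof}
If $\pi$ is optimal for $c$, the inequality of Lemma \ref{dual} is an equality on $K=\supp\pi$. So the costs whose restriction to $K$ lies in the range of $T_K$ form a linear subspace with nonempty interior. This gives I).

For II), the open mapping theorem lets us write each $g$ as $\alpha+\delta\varphi(x)+\delta\psi(y)+r(x,y)$, with $r=0$ on $K$ and $\|r\|\le C_0\|g\|$. Then $|r|\le C_0\|g\|c_K$, and
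\[ \Big|\int g\,d\pi'-\int g\,d\pi\Big|=\Big|\int r\,d\pi'\Big|\le C_0\|g\|\int c_K\,d\pi'. \]
If $\|c-c_K\|<1/(2C_0)$, the case $g=c-c_K$ gives $\int c\,d\pi'-\int c\,d\pi\ge\frac12\int c_K\,d\pi'$. Thus (\ref{sharp}) holds with $C=2C_0$.
\end{proof}

We will need a Haar type expansion (compare \cite{BZ}). Let $Z$ be the support of a probability on $X$ or on $X\times X$. A function on $Z$ has \emph{level} $n$ if it depends only on the first $n$ symbols of each variable. Let $E_n$ be the conditional expectation onto the functions of level $n$. Put $\Delta_0=E_0$ and $\Delta_n=E_n-E_{n-1}$. Then
\begin{equation}\label{norm}
\sup_n\,\theta^{-n}\|\Delta_nf\|_\infty\quad\text{is equivalent to}\quad\|f\|
\end{equation}
for continuous $f$. Indeed, $\|f-E_nf\|_\infty\le\theta^n\|f\|$. In the other direction, the values of $f$ at two points at distance $\theta^n$ differ by at most $2\sum_{l>n}\|\Delta_lf\|_\infty$.

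The next lemma allows us to include the cases of equality in our theorems. It is an instance of Shneiberg's stability principle \cite{Sh}, and we give a direct proof.

\begin{lemma}\label{open}
A plan which is locked for $\theta$ is locked for every $\theta'$ close enough to $\theta$.
\end{lemma}

\begin{proof}
Let $K$ be its support. Define $\Delta_n$ on $K$ by means of the plan, and on $X$ by means of the uniform Bernoulli probability. For a triple $F=(\alpha,\varphi,\psi)$ we regard $\alpha$ as a term of level $0$. By (\ref{norm}), $H_s=\sum_ns^n\Delta_n$ is an isomorphism from the Lipschitz space of parameter $\theta$ onto that of parameter $s\theta$, for $0<s<1/\theta$.

The operator $T_K$ raises the level by at most one, and has norm at most $5$ for the supremum norms. Therefore
\[ \Delta_l(H_s^{-1}T_KH_s-T_K)F=\sum_{n\ge l-1}(s^{n-l}-1)\,\Delta_lT_K\Delta_nF. \]
In the norms (\ref{norm}) this gives
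\[ \|H_s^{-1}T_KH_s-T_K\|\le10\sum_{j\ge-1}|s^j-1|\,\theta^j, \]
which tends to $0$ as $s\to1$. Surjective operators between Banach spaces form an open set. So $T_K$ is onto for the parameter $s\theta$ when $s$ is near $1$, and Proposition \ref{criterion} applies.
\end{proof}

\section{Necessary conditions: algebraic conjugates}\label{nec}

Let $\mu$ be an invariant probability with support $\Sigma$. We write $[w]$ for the cylinder of the word $w$ in $\Sigma$. A \emph{charge} is a finitely additive complex function $\xi$ on the clopen subsets of $\Sigma$. It integrates locally constant functions. It is \emph{invariant} if $\xi(\sigma^{-1}A)=\xi(A)$ for all clopen $A$, and it is \emph{tame} if
\[ \sum_n\theta^n\sum_{|w|=n}|\xi[w]|<\infty. \]
A tame charge defines a bounded functional on $\Lip(\Sigma)$ by
\[ \xi(f)=\sum_n\xi(\Delta_nf), \]
where $\Delta_n$ is defined by means of $\mu$. By (\ref{norm}) and dominated convergence,
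\begin{equation}\label{cont}
\xi(f_r)\to\xi(f)\quad\text{if } f_r\to f\text{ uniformly and }\sup_r\|f_r\|<\infty.
\end{equation}
Taking $f_r=\delta E_r\varphi$, we see that an invariant tame charge vanishes on $\delta\varphi$ for every Lipschitz $\varphi$.

\begin{proposition}\label{rigid}
Suppose $\mu$ is lockable and $\theta^nN_n\to0$, where $N_n$ is the number of cylinders of length $n$ in $\Sigma$. Let $\xi$ be an invariant tame charge such that, for clopen $A,B\subset\Sigma$,
\begin{equation}\label{coinc}
\mu(A)=\mu(B)\quad\Longrightarrow\quad\xi(A)=\xi(B).
\end{equation}
Then $\xi=\xi(\Sigma)\,\mu$.
\end{proposition}

\begin{proof}
Let $\pi$ be a locked plan with both marginals $\mu$, and fix a word $w$. By Proposition \ref{criterion},
\[ 1_{[w]}(x)=\alpha+\delta\varphi(x)+\delta\psi(y)\quad\text{on }\supp\pi, \]
with $\varphi,\psi$ Lipschitz. Integrating, we get $\alpha=\mu[w]$. The real Lipschitz functions $F=1_{[w]}-\alpha-\delta\varphi$ and $G=\delta\psi$ satisfy $F(x)=G(y)$ on $\supp\pi$. Hence they have the same law under $\mu$.

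The compact set $Y=F(\Sigma)\cup G(\Sigma)$ is covered by $2N_n$ intervals of length $O(\theta^n)$, so it has Lebesgue measure zero. Put
\[ \Phi_r(t)=\int_0^t1_{\{\dist(s,Y)>1/r\}}\,ds. \]
These functions are $1$-Lipschitz, they converge uniformly to the identity as $r\to\infty$, and they are constant near each point of $Y$. Thus $\Phi_r\circ F$ and $\Phi_r\circ G$ are locally constant on $\Sigma$ and have the same law. Applying (\ref{coinc}) to their level sets gives $\xi(\Phi_r\circ F)=\xi(\Phi_r\circ G)$. By (\ref{cont}) we get $\xi(F)=\xi(G)$, that is, $\xi[w]-\mu[w]\,\xi(\Sigma)=0$.
\end{proof}

Now let $\mu$ be a mixing Markov probability of any finite order, and let $\log\lambda$ be the topological entropy of its support $\Sigma$. After a higher block recoding, $\Sigma$ is the set of infinite paths in a finite directed graph with primitive adjacency matrix. The recoding is a bi-Lipschitz conjugacy and changes the lengths of cylinders by a constant, so it affects none of our notions. From now on we use this presentation.

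We write $u^-$ and $u^+$ for the initial and final vertices of an edge or a path $u$, and $\Sigma_j$ for the set of infinite paths starting at $j$. For an edge $e$ put $Q(e)=\mu[e]/\mu(\Sigma_{e^+})>0$, and extend $Q$ multiplicatively to paths. Then
\[ \mu[u]=Q(u)\,\mu(\Sigma_{u^+}),\qquad\sum_{e^+=j}Q(e)=1. \]
Let $\F$ be the field generated by the $Q(e)$. By the Perron--Frobenius theorem, the vector $(\mu(\Sigma_j))_j$ spans the solutions of
\begin{equation}\label{stat}
m_i=\sum_{e^-=i}Q(e)\,m_{e^+}.
\end{equation}
So its entries, and all measures of clopen sets, belong to $\F$.

For an embedding $\tau:\F\to\mathbb C$, the invariant charge $\mu^\tau=\tau\circ\mu$ has total mass one and satisfies (\ref{coinc}). Let $\rho_\tau$ be the Perron eigenvalue of the matrix
\[ M_\tau(i,j)=\sum_{e^-=i,\ e^+=j}|\tau Q(e)|. \]
Then $\sum_{|u|=n}|\mu^\tau[u]|=O(\rho_\tau^n)$, so $\mu^\tau$ is tame when $\theta\rho_\tau<1$. For the inclusion, denoted by $\id$, we have $\rho_{\id}=1$. Our two families are as follows.

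\medskip

1) \emph{Bernoulli case.} The graph has one vertex and $d$ loops, $Q(a)=p_a$, and $\rho_\tau=\sum_a|\tau(p_a)|$.

\medskip

2) \emph{Parry case.} Let $\ell$ be a positive left eigenvector of the adjacency matrix, with entries in $\mathbb Q(\lambda)$. Then $Q(u)=\lambda^{-|u|}\ell_{u^-}/\ell_{u^+}$. There are closed paths of all large lengths, so $\F=\mathbb Q(\lambda)$. The matrix $|\tau(\lambda)|M_\tau$ is diagonally similar to the adjacency matrix, so $\rho_\tau=\lambda/|\tau(\lambda)|$.

\begin{proposition}\label{markov}
If a mixing Markov probability $\mu$ is lockable and $\theta\lambda\le1$, then $\F$ is a number field, and $\theta\rho_\tau>1$ for every embedding $\tau\ne\id$.
\end{proposition}

\begin{proof}
By Lemma \ref{open}, $\mu$ is lockable for some $\theta'<\theta$. Since $\theta'\lambda<1$, Proposition \ref{rigid} applies with the parameter $\theta'$.

Suppose the finitely generated field $\F$ is not algebraic. Then it has a nonzero derivation $\partial:\F\to\F$. The invariant charge $\xi=\partial\circ\mu$ satisfies (\ref{coinc}). It is tame, because the Leibniz rule gives $|\xi[u]|\le C(1+|u|)\mu[u]$. As $\xi(\Sigma)=\partial1=0$, we get $\xi=0$. So $\partial$ vanishes on every $Q(e)$, a contradiction.

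If $\theta\rho_\tau\le1$, then $\mu^\tau$ is tame for $\theta'$. Hence $\mu^\tau=\mu$, and $\tau=\id$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bernoulli} II) and of Theorem \ref{parry} I)}]
In the Parry case, $\theta\lambda\le\kappa$ means that $\theta\rho_\tau\le1$ for some $\tau\ne\id$. So Theorem \ref{parry} I) follows from Proposition \ref{markov}.

In the Bernoulli case $\lambda=d$, and the same proposition gives (A) and (B). Suppose the $p_b$, $b\neq a$, generate a proper ideal of $\mathbb Z[p_1,\dots,p_d]$. Modulo this ideal $p_a\equiv1$, and therefore $\mu(A)\equiv1_A(aaa\dots)$ for every clopen $A$. Since $0\not\equiv1$, the Dirac measure at the fixed point $aaa\dots$ satisfies (\ref{coinc}). It is invariant and tame, and it differs from $\mu$. This contradicts Proposition \ref{rigid}, used again with the parameter $\theta'$.
\end{proof}

\section{The construction of locked plans}\label{con}

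In this section $\mu$ is either a Bernoulli probability satisfying (A) and (C), or a Parry probability as in Theorem \ref{parry}. In both cases $\F$ is a number field. Functions are now complex valued. A \emph{functional} is any complex linear form, with no continuity required. A functional $\xi$ on $\Lip(\Sigma)$ is \emph{invariant} if $\xi(f\circ\sigma)=\xi(f)$ for all $f$.

We say that a closed set $K\subset\Sigma\times\Sigma$ \emph{splits} if every Lipschitz function on $K$ has the form $F(x)+G(y)$ with $F,G\in\Lip(\Sigma)$. A pair $(\xi,\eta)$ of invariant functionals is \emph{compatible} with $K$ if $\xi(F)=\eta(G)$ whenever $F(x)=G(y)$ on $K$.

\begin{lemma}\label{reduce}
Suppose $K$ splits and carries a plan with both marginals $\mu$. If every compatible pair satisfies $\xi=\eta\in\mathbb C\mu$, then this plan is locked.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a functional on $\Lip(K)$ which vanishes on the range of $T_K$. Then $\xi(F)=\Lambda(F(x))$ and $\eta(G)=\Lambda(G(y))$ form a compatible pair with $\xi(1)=0$. So $\xi=\eta=0$, and $\Lambda=0$ because $K$ splits. Hence the complexification of $T_K$ is onto, and so is $T_K$. Now use Proposition \ref{criterion}.
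\end{proof}

For a path $u$ and $g\in\Lip(\Sigma_{u^+})$, define $g^u(uz)=g(z)$, and $g^u=0$ outside $[u]$. Put $\xi_u(g)=\xi(g^u)$. If $\xi$ is invariant, the equality $\xi(g^v\circ\sigma)=\xi(g^v)$ reads
\begin{equation}\label{flow}
\sum_{e^+=v^-}\xi_{ev}(g)=\sum_{e^-=v^+}\xi_{ve}\big(g(e\,\cdot)\big).
\end{equation}

\begin{definition}
A \textbf{balanced system} of length $k$ is a finite family of pairs $(A_s,B_s)$ of nonempty sets of paths of length $k$ such that:

1) the $A_s$ are pairwise disjoint, the $B_s$ are pairwise disjoint, and $\bigcup A_s=\bigcup B_s$;

2) for each $s$, the paths of $A_s\cup B_s$ have the same final vertex, and $\sum_{u\in A_s}Q(u)=\sum_{u\in B_s}Q(u)$.

The paths of length $k$ outside $\bigcup A_s$ are called unused. A functional $\xi$ solves the system if $\sum_{u\in A_s}\xi_u=\sum_{u\in B_s}\xi_u$ for all $s$.
\end{definition}

\begin{lemma}\label{plan}
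For any balanced system of length $k$ there is a closed set $K$ which splits, carries a plan with both marginals $\mu$, and satisfies, for all $(x,y)\in K$:

i) $\sigma^kx=\sigma^ky$;

ii) $x$ begins with a path of $A_s$ if and only if $y$ begins with a path of $B_s$;

iii) if $x$ or $y$ begins with an unused path, then $x=y$.

If $(\xi,\eta)$ is compatible with $K$, then $\xi=\eta$ and $\xi$ solves the system.
\end{lemma}

\begin{proof}
Add the pair $(\{u\},\{u\})$ for each unused $u$. For each pair $(A,B)$ choose an extreme point $(\pi_{uv})$ of the polytope of nonnegative matrices with row sums $\mu[u]$, $u\in A$, and column sums $\mu[v]$, $v\in B$. The bipartite graph $\{(u,v):\pi_{uv}>0\}$ is a forest, since along a cycle we could perturb the matrix in two opposite directions. Put
\[ K=\{(uz,vz):\ \pi_{uv}>0,\ z\in\Sigma_{u^+}\}. \]
Properties i), ii) and iii) are clear. To get the plan, choose $(u,v)$ with probability $\pi_{uv}$, and then $z$ according to $\mu$ conditioned on $\Sigma_{u^+}$. Both marginals are $\mu$ by the Markov property.

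Given $f\in\Lip(K)$, we need Lipschitz functions $F_u,G_v$ with $f(uz,vz)=F_u(z)+G_v(z)$ whenever $\pi_{uv}>0$. On each tree these equations can be solved one after the other, starting with the zero function at a root. So $K$ splits.

For a compatible pair, i) gives $\xi(f)=\xi(f\circ\sigma^k)=\eta(f\circ\sigma^k)=\eta(f)$. By i) and ii), $\sum_{u\in A_s}g^u(x)=\sum_{u\in B_s}g^u(y)$ on $K$. Hence $\xi$ solves the system.
\end{proof}

We would like to impose on the $\xi_u$ every integer relation satisfied by the $Q(u)$. The difficulty is that a path can be used only once on each side of a balanced system. Equation (\ref{flow}) provides the extra room.

\begin{lemma}\label{system}
For every large $k$ there is a balanced system of length $k$ whose invariant solutions satisfy, for each vertex $j$ and all integers $n_u$,
\begin{equation}\label{rel}
\sum_{|u|=k,\ u^+=j}n_uQ(u)=0\quad\Longrightarrow\quad\sum_{|u|=k,\ u^+=j}n_u\xi_u=0.
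\end{equation}
In the Parry case, every vertex is the final vertex of an unused path.
\end{lemma}

\begin{proof}
In the Parry case the \emph{type} of a path $u$ is the triple $(|u|,u^-,u^+)$. In the Bernoulli case the type of $a_1\dots a_n$ is the monomial $t_{a_1}\cdots t_{a_n}$ in commuting variables. The type determines $Q(u)$, and the type of a concatenation is determined by the types of its factors.

We call the Bernoulli types $t_a^n$, and their paths, \emph{pure}. All other types and paths, in both cases, are \emph{mixed}. A pure type contains one path. For large $n$, every mixed type of length $n$ contains at least $n$ paths. A \emph{relation} is an integer combination $\sum n_\chi\chi$ of types of length $k$ with a common final vertex, such that $\sum n_\chi Q(\chi)=0$.

\bigskip

\textbf{Claim 1:} There is $N$ such that, for all large $k$, the relations are generated by a list of nonzero relations with the following property. The absolute values of the coefficients of a given type, summed over the list, add up to at most $N$, and to at most $1$ if the type is pure.

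\medskip

In the Parry case, the relations with final vertex $j$ are the integer vectors $(n_i)$ with $\sum_in_i\ell_i=0$. This lattice does not depend on $k$, and we take a basis of it for each $j$.

In the Bernoulli case, let $J\subset\mathbb Z[t_1,\dots,t_d]$ be the ideal generated by the homogeneous polynomials vanishing at $p=(p_1,\dots,p_d)$. The relations are the homogeneous elements of $J$ of degree $k$. Let $I$ be the ideal generated by the $t_at_b$ with $a\ne b$. By Hilbert's basis theorem, $J\cap I$ has finitely many nonzero homogeneous generators $g_i$.

By (C), for each $a$ we can write $1=\sum_{b\ne a}p_bP_{ab}(p)$ with integer polynomials $P_{ab}$. Since $\sum_bp_b=1$, we may take all $P_{ab}$ homogeneous of one degree $n-1$. Then
\[ h_a=t_a\Big((t_1+\dots+t_d)^n-\sum_{b\ne a}t_bP_{ab}\Big) \]
belongs to $J$ and is congruent to $t_a^{n+1}$ modulo $I$.

Our list consists of the polynomials $t_a^{k-n-1}h_a$ and of all products of degree $k$ of a $g_i$ by a monomial. Subtracting multiples of the former brings any relation into $J\cap I$, so the list generates all relations. The monomial $t_a^k$ occurs in the list once, with coefficient $1$. We can take for $N$ the sum of the absolute values of all coefficients of the $g_i$ and the $h_a$.

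\bigskip

\textbf{Claim 2:} For large $k$ there is a set $\mathcal R$, consisting of exactly $N+1$ paths of each mixed type of length $k$, with the following property. If $\xi$ is invariant, and $\xi_u$ depends only on the type of $u$ for the paths of length $k$ outside $\mathcal R$, then the same holds for all paths of length $k$.

\medskip

Call the prefix and the suffix of length $k-1$ of a path of length $k$ its \emph{sides}. We choose the members of $\mathcal R$ one at a time, so that all their $2|\mathcal R|$ sides are distinct and mixed.

Let $D$ be the number of edges of the graph. A path of length $k-1$ is a side of at most $2D$ paths, and the paths of one type of length $k-1$ are sides of paths of at most $2D$ types. So, at every stage, at most $M=4D(N+1)$ paths of any one type are sides of chosen paths. Now suppose we want a new path of a given mixed type. There are at most $2D$ possible types for its sides. We must avoid at most $4D^2M$ paths which share a side with a chosen path, at most $D$ paths whose two sides coincide, and at most $2D^2$ paths with a pure side. These bounds do not depend on $k$, so the choice is possible for large $k$.

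Let $u=e_0v\in\mathcal R$. The path $v$ is mixed. If $k-1>M$, there is a path $v'$ of the same type which is not a side of any member of $\mathcal R$. In equation (\ref{flow}) for $v$, the only term indexed by a member of $\mathcal R$ is $\xi_{e_0v}(g)$. In the equation for $v'$ there is no such term. Corresponding terms of the two equations are indexed by paths of the same type. Subtracting, we get $\xi_u=\xi_{e_0v'}$, and $e_0v'\notin\mathcal R$ has the type of $u$. This proves the claim.

\bigskip

We now define the system. For each mixed type, arrange its paths outside $\mathcal R$ in a cyclic order $u_1,\dots,u_r,u_{r+1}=u_1$, and take the pairs $(\{u_i\},\{u_{i+1}\})$.

For each relation $\sum n_\chi\chi$ of the list, let $A$ contain $n_\chi$ paths of each type with $n_\chi>0$, and let $B$ contain $-n_\chi$ paths of each type with $n_\chi<0$. Both sets are nonempty because $Q>0$. By Claim 1 we can draw these paths, for the whole list, from $\mathcal R$ and from the pure paths without using any path twice. Take the pairs $(A,B)$ and $(B,A)$.

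This is a balanced system, and at least one path of each mixed type is unused. For an invariant solution, the first kind of pair and Claim 2 show that $\xi_u$ depends only on the type of $u$. The second kind of pair then gives (\ref{rel}).
\end{proof}

For large $k$ we also have:
\begin{equation}\label{span}
\text{for each vertex } j,\quad\{Q(v):\ |v|=k-1,\ v^+=j\}\ \text{ spans }\F\text{ over }\mathbb Q.
\end{equation}
In the Bernoulli case these spans increase with $k$, because $\sum_ap_a=1$, and their union is $\mathbb Q[p_1,\dots,p_d]=\F$. In the Parry case the span of the $\ell_i$ is a nonzero subspace of $\mathbb Q(\lambda)$ which is stable under multiplication by $\lambda$, so it is the whole field.

The two estimates in the next proof are the usual ones for the essential spectral radius of a transfer operator (see \cite{PP}).

\begin{lemma}\label{spectral}
Suppose (\ref{span}) holds and $\theta\rho_\tau\ne1$ for every embedding $\tau$. Then every invariant functional $\xi$ satisfying (\ref{rel}) is a linear combination of the tame charges $\mu^\tau$ with $\theta\rho_\tau<1$.
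\end{lemma}

\begin{proof}
Fix a vertex $j$. By (\ref{rel}), the assignment $Q(u)\mapsto\xi_u$, for $|u|=k$ and $u^+=j$, extends to a $\mathbb Q$-linear map on $\F$. The embeddings form a basis of the complex space of $\mathbb Q$-linear maps $\F\to\mathbb C$. So there are functionals $\omega_\tau$ on $\Lip(\Sigma)=\bigoplus_j\Lip(\Sigma_j)$ such that
\[ \xi_u(g)=\sum_\tau\tau(Q(u))\,\omega_\tau(g),\qquad|u|=k,\quad g\in\Lip(\Sigma_{u^+}). \]
Summing over the paths with final vertex $j$ gives $\xi(g)=\xi(g\circ\sigma^k)=\sum_\tau\omega_\tau(g)$.

Define $L_\tau g(z)=\sum_e\tau(Q(e))\,g(ez)$, the sum being over the edges that can precede $z$. For $|v|=k-1$ and $g\in\Lip(\Sigma_{v^+})$, equation (\ref{flow}) becomes
\[ \sum_\tau\tau(Q(v))\,\big(\omega_\tau(g)-\omega_\tau(L_\tau g)\big)=0. \]
By (\ref{span}) and the independence of the embeddings, $\omega_\tau\circ L_\tau=\omega_\tau$ for each $\tau$.

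Suppose first that $\theta\rho_\tau>1$. Take a positive vector $h$ with $hM_\tau=\rho_\tau h$, and put
\[ Rg(ez)=\frac{|\tau Q(e)|}{\tau Q(e)}\,\frac{h_{e^-}}{\rho_\tau h_{e^+}}\,g(z). \]
Then $L_\tau R=1$. Moreover $R^ng=\rho_\tau^{-n}\,r_n\cdot(g\circ\sigma^n)$, where the functions $r_n$ have level $n$ and are uniformly bounded. Hence $\|R^n\|=O((\theta\rho_\tau)^{-n})$, and $(L_\tau-1)R=1-R$ is invertible. So $L_\tau-1$ is onto, and $\omega_\tau=0$.

Suppose now that $\theta\rho_\tau<1$. Let $V$ be the space of functions which are constant on each $\Sigma_j$. It is preserved by $L_\tau$. We give $\Lip(\Sigma)/V$ the complete norm equal to the largest of the Lipschitz constants on the sets $\Sigma_j$. On this quotient $L_\tau^n$ has norm $O((\theta\rho_\tau)^n)$. Thus
\[ \Lip(\Sigma)=V+(1-L_\tau)\Lip(\Sigma), \]
and a functional fixed by $L_\tau$ is determined by its values $m_j$ on the functions $1_{\Sigma_j}$. These values solve the image of the system (\ref{stat}) under $\tau$. An embedding preserves the rank of a matrix, so the fixed functionals form a space of dimension at most one. The tame charge $\mu^\tau$ is nonzero, and $\mu^\tau\circ L_\tau=\mu^\tau$ holds on cylinders, hence everywhere by (\ref{cont}). Therefore $\omega_\tau\in\mathbb C\mu^\tau$.
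\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bernoulli} I), and of Theorem \ref{parry} II) when $\kappa<\theta\lambda$}]
In both cases $\theta\rho_\tau>1$ for all $\tau\ne\id$. Take $k$ large, the system of Lemma \ref{system}, and the set $K$ of Lemma \ref{plan}. By Lemma \ref{spectral}, every compatible pair satisfies $\xi=\eta\in\mathbb C\mu$. Lemma \ref{reduce} finishes the proof.
\end{proof}

\begin{example}
Let $d=2$ and $p_1=(\sqrt5-1)/2$, so that $p_2=p_1^2$. Here $k=2$ is enough. The pairs
\[ (\{11\},\{12,22\}),\qquad(\{12\},\{21\}),\qquad(\{21,22\},\{11\}) \]
form a balanced system which implies (\ref{rel}), and (\ref{span}) holds. The other embedding has $\rho_\tau=2+\sqrt5$. So, if $\theta>\sqrt5-2$, all costs near the distance to
\[ K=\{(11z,12z),\,(11z,22z),\,(12z,21z),\,(21z,11z),\,(22z,11z):\ z\in X\} \]
have the same unique optimal plan, and its marginals are $\mu$. If $\theta\le\sqrt5-2$, no plan with these marginals is locked.
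\end{example}

\section{The case of dimension greater than one}\label{big}

Every conjugate $\mu^\tau$ satisfies the equations of every balanced system on locally constant functions. So the sets of the last section cannot exclude a tame conjugate. When $\theta\lambda>1$ we can exclude all of them by inserting an irrational rotation in the plan.

\begin{proof}[\textbf{End of the proof of Theorem \ref{parry}}]
For II), it remains to treat the case where $\theta\lambda>1$ and no conjugate of $\lambda$ has modulus $\theta\lambda$. Take $k$ large, the system of Lemma \ref{system}, and the set $K$ of Lemma \ref{plan}. Since $\lambda>1$, there is a path $w=e_1e_2$ with $e_1\ne e_2$. Choose an unused path $u$ with $u^+=w^-$, and put $Z=[uw]$ and $n_0=k+2$.

Order the edges, give $Z$ the lexicographic order, and define
\[ q(x)=\mu\{x'\in Z:\ x'\le x\}/\mu(Z). \]
The continuous map $q:Z\to[0,1]$ sends the normalized restriction of $\mu$ to Lebesgue measure. It sends the cylinders of length $n\ge n_0$ in $Z$ onto intervals with disjoint interiors, whose lengths are comparable to $\lambda^{-n}$ uniformly in $n$. We regard them as arcs of $\mathbb T=\mathbb R/\mathbb Z$. Let $P_n$ be the set of their endpoints, and $P=\bigcup_nP_n$. Each $t\notin P$ has a unique preimage $\iota(t)$.

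Fix an irrational $\gamma$, and let $K_0$ be the closure of
\[ \{(\iota(t),\iota(t+\gamma)):\ t\notin P\cup(P-\gamma)\}. \]
This is the support of the image of Lebesgue measure under $t\mapsto(\iota(t),\iota(t+\gamma))$, whose two marginals are the normalized restriction of $\mu$ to $Z$. By iii) of Lemma \ref{plan}, the set $K_1=K\setminus(Z\times Z)$ lies in $(\Sigma\setminus Z)\times(\Sigma\setminus Z)$. Hence $K'=K_0\cup K_1$ carries a plan with both marginals $\mu$. We check the other hypotheses of Lemma \ref{reduce}.

\bigskip

\textbf{Claim 1:} $K'$ splits.

\medskip

The set $K_1$ is a clopen part of $K$, so it splits, and it is enough to treat $K_0$. Let $f\in\Lip(K_0)$. By (\ref{norm}), $f=\sum_{n\ge n_0}f_n$, where $f_n$ has level $n$ and $|f_n|\le C\theta^n$. As a function of $t$, $f_n$ is a step function with jumps in $P_n\cup(P_n-\gamma)$.

Let $a_n$ be the function which is affine on each arc of $\mathbb T\setminus P_n$, tends at the left endpoint to the jump of $f_n$ there, and tends to $0$ at the right endpoint. At the points of $P_n$ it has the same jumps as $f_n$. So $b_n=f_n-a_n$ is piecewise affine, with jumps only in $P_n-\gamma$. Both $a_n$ and $b_n$ are $O(\theta^n)$, and their slopes are $O(\theta^n\lambda^n)$.

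Therefore the formulas $F_n(\iota(t))=a_n(t)$ and $G_n(\iota(t+\gamma))=b_n(t)$ define continuous functions on $Z$ whose oscillation on a cylinder of length $l\ge n$ is $O(\theta^n\lambda^{n-l})$. The oscillations of $F=\sum F_n$ and $G=\sum G_n$ on a cylinder of length $l$ are at most a constant times
\[ \sum_{n\le l}\theta^n\lambda^{n-l}+\sum_{n>l}\theta^n. \]
This is $O(\theta^l)$, because $\theta\lambda>1$. So $F$ and $G$ are Lipschitz. The equality $f(x,y)=F(x)+G(y)$ holds on a dense subset of $K_0$, hence on $K_0$.

\bigskip

\textbf{Claim 2:} If $(\xi,\eta)$ is compatible with $K'$, then $\xi=\eta=\sum_\tau c_\tau\mu^\tau$, where the sum is over the embeddings with $|\tau(\lambda)|>\theta\lambda$.

\medskip

Given $f\in\Lip(\Sigma)$, put $f'=f+\delta(f1_{[w]})$. Since $\sigma[w]\cap[w]=\emptyset$, the function $f'$ vanishes on $[w]$. Thus $f'(\sigma^kx)=f'(\sigma^ky)$ on $K_0$, where both sides are zero, and also on $K_1$. By invariance and compatibility, $\xi(f)=\eta(f)$.

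The functions $\sum_{v\in A_s}g^v$ and $\sum_{v\in B_s}g^v$ vanish on $Z$, because $u$ is unused. So the last step in the proof of Lemma \ref{plan} still applies, and $\xi$ solves the system. The claim follows from Lemmas \ref{system} and \ref{spectral}.

\bigskip

\textbf{Claim 3:} In Claim 2, $c_\tau=0$ for all $\tau\ne\id$.

\medskip

Let $\Phi$ be a smooth function on $\mathbb T$. The function $\Phi\circ q$, extended by zero outside $Z$, has Lipschitz norm $O(\|\Phi\|_{C^1})$, since $\lambda^{-1}<\theta$. By Claim 2, $\xi$ is a tame charge, so $\Phi\mapsto\xi(\Phi\circ q)$ is continuous for the $C^1$ norm. On $K_0$ we have $q(y)=q(x)+\gamma$ in $\mathbb T$. By compatibility, this functional is invariant under rotation by $\gamma$. It therefore vanishes on the nonconstant characters, and
\begin{equation}\label{leb}
\xi(\Phi\circ q)=\xi(Z)\int\Phi\,dt.
\end{equation}

Fix a cylinder $[v]\subset Z$. Take smooth functions $\Phi_r:\mathbb T\to[0,1]$, of total variation at most $2$, which converge almost everywhere to the indicator of $q[v]$. Put $f_r=\Phi_r\circ q$. For each $l$ we have $\Delta_lf_r\to\Delta_l1_{[v]}$.

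For $l>n_0$, the value of $\Delta_lf_r$ on a cylinder of length $l$ is bounded by the oscillation of $f_r$ on the cylinder of length $l-1$ containing it. These oscillations add up to at most $2$, and each cylinder has boundedly many immediate subcylinders. By Claim 2, $\xi$ gives mass $O((\theta\lambda)^{-l})$ to each cylinder of length $l$. Hence $\xi(\Delta_lf_r)=O((\theta\lambda)^{-l})$, uniformly in $r$. This is summable in $l$, so $\xi(f_r)\to\xi[v]$. Now (\ref{leb}) gives
\[ \sum_\tau c_\tau\,\tau(\mu[v])=\frac{\xi(Z)}{\mu(Z)}\,\mu[v]\qquad\text{for all }[v]\subset Z. \]
Appending closed paths to $uw$, we see that the numbers $\mu[v]$ include $\lambda^{-n}\mu(Z)$ for all large $n$. So they span $\F$ over $\mathbb Q$, and the independence of the embeddings proves the claim.

\bigskip

Lemma \ref{reduce} now shows II).

For III), let $\theta$ be rational, and suppose a conjugate $\lambda'$ has modulus $\theta\lambda$. Then $\lambda'\overline{\lambda'}=\theta^2\lambda^2$. The numbers $\lambda$, $\lambda'$ and $\overline{\lambda'}$ have the same nonzero norm from the splitting field to $\mathbb Q$. So a positive power of $\theta$ equals $1$, which is impossible. Thus I) and II) cover all cases.
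\end{proof}

In particular, the hypothesis $\theta\lambda\le1$ in Proposition \ref{markov} is sharp. If $\kappa>1$, the Parry probability is lockable for all $\theta$ slightly larger than $1/\lambda$, although $\theta\rho_\tau<1$ for some $\tau\ne\id$.

\section{Periodic orbits and zeta-measures}\label{zeta}

\begin{proof}[\textbf{Proof of Corollary \ref{rate}}]
Let $\pi$ be a locked plan with both marginals $\mu$. Let $U$ be given by Proposition \ref{criterion} for $K=\supp\pi$. Suppose the $x$-marginal of $\pi'$ is carried by a set $S$ with at most $n$ points. The function $g(x,y)=\dist(x,S)$ satisfies $\|g\|\le2$ and $\int g\,d\pi'=0$.

There is $C_1\ge1$ such that every cylinder of length $l$ in $X$ has measure at most $C_1b^{-l}$. Take the least $l$ with $C_1nb^{-l}\le1/2$. The cylinders of length $l$ which meet $S$ have total measure at most $1/2$, and $g\ge\theta^l$ outside them. So $\int g\,d\pi\ge\theta^l/2$, which is at least a constant times $n^{-\log(1/\theta)/\log b}$. The result follows from (\ref{sharp}).
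\end{proof}

The zeta-measure $\zeta_{\beta,n}$ of \cite[section 6]{LM} is a convex combination of plans whose marginals are carried by periodic orbits of length $n$. After the change of sign which turns maximization into minimization, it therefore obeys the bound of Corollary \ref{rate} for every $\beta$. For instance, take $d=2$, $\theta=1/2$ and the uniform Bernoulli probability. On a nonempty open set of Lipschitz costs, the error of $\zeta_{\beta,n}$ is at least $\varepsilon/n$ for all $\beta$ and $n$.

\end{document}
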